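# The Price of Never Going Back in Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening pipelines run their simulators from the cheapest to the most accurate and never reopen a stage. The IISE algorithm of Poiani, Metelli and Restelli works in this way. Its guarantee credits a simulator of bias $\xi$ with discarding the arms whose gap exceeds $4\xi$, whereas their lower bound has $2\xi$. We ask how much of this difference is caused by the order in which the simulators are used. First, we determine the best constant available to one-way algorithms, for every sequence of biases. With $M$ fidelities, its worst case is $2\rho_{M-1}$, where $\rho_n$ is the positive root of $x^n=x^{n-1}+\dots+1$. These values are $2,\ 1+\sqrt5,\ 3.679,\dots$, and they tend to $4$. Then, we show that insisting on a constant strictly between $2\rho_{n-1}$ and $2\rho_n$ costs, in the worst case, a factor $\widetilde\Theta(\kappa^{1/n})$, where $\kappa$ is the ratio of the largest cost to the smallest. Finally, we allow $r$ returns to a cheaper simulator. The constant becomes $1+\sqrt{1+4/(r+1)}$ for $M=3$, and $4-2e^{-\Theta(M/(r+1))}$ for all $M\ge3$.

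## 1 Introduction

In fixed-confidence *best-arm identification* (BAI) [7], an agent samples $K$ reward distributions until it can name the one with the largest mean, with error probability at most $\delta$. In the *multi-fidelity* variant [10, 12], each arm can also be sampled through cheaper simulators whose biases are at most $\xi_1>\xi_2>\cdots$, and the agent minimizes its total cost.

Poiani, Metelli and Restelli [12] introduced this problem and the Iterative Imprecise Successive Elimination (IISE) algorithm. In their upper bound, fidelity $m$ can pay for an arm whose gap exceeds $4\xi_m$. In their lower bound the condition is $2\xi_m$, and they left the discrepancy open. It can be worth an unbounded factor, since an arm between the two thresholds is charged at a more expensive fidelity.

IISE has a property that later algorithms [15, 11] give up: once it leaves a simulator, it never uses it again. This is how an agent must operate when the stages are run by different teams, or when a test facility is dismantled after use. In this paper, we ask what this property costs. *Does an agent ever need to go back to a cheaper simulator, and how many times?*

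**Contributions.** We formalize the question through the smallest constant that can replace $4$ when at most $r$ returns are allowed (Section 2). We prove a lower bound for one-way algorithms (Section 3). We match it with a new algorithm, Deferred Elimination (DE), whose guarantee holds at every confidence level and needs no assumption linking costs to biases (Section 4). As a result, the constant $4$ can be lowered for each fixed $M$, but no one-way algorithm lowers it uniformly in $M$. We then quantify the value of each return (Section 5), and compare with earlier work (Section 6). All proofs are in the appendices.

## 2 Setting

There are $K\ge2$ arms and $M\ge2$ fidelities. At round $t$, the agent chooses an arm $I_t$ and a fidelity $m_t$, pays $\lambda_{m_t}$, and observes an independent $1$-subgaussian reward with mean $\mu_{I_t,m_t}$. The true means $\mu_i:=\mu_{i,M}$ lie in $[0,1]$. For the analysis, we order them as $\mu_1>\mu_2\ge\dots\ge\mu_K$ and set $\Delta_i:=\mu_1-\mu_i$.

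The agent knows the costs $0<\lambda_1<\dots<\lambda_M$ and a *ladder* $\xi$ of bounds $1/4\ge\xi_1>\dots>\xi_M=0$ such that $|\mu_{i,m}-\mu_i|\le\xi_m$. The normalization $\xi_1\le1/4$ serves only to fit our hard instances in $[0,1]$. We write $\kappa:=\lambda_M/\lambda_1$, $\xi_0:=\infty$, and $w_m:=2\xi_m$. Thus, fidelity $m$ can confine a true mean to an interval of width $w_m$.

A *return* is a round with $m_{t+1}<m_t$. The returns cut a run into *sweeps*. An algorithm *has $r$ returns* if it never makes more than $r$, and it is *one-way* if $r=0$. It may otherwise be adaptive and randomized, keep all its data, and revive discarded arms.

For $a\ge2$, we define
$$
f_a(\Delta):=\min_{m:\,\Delta>a\xi_m}\frac{\lambda_m}{(\Delta-a\xi_m)^2},\qquad H_a:=\frac{\lambda_M}{\Delta_2^2}+\sum_{i=2}^Kf_a(\Delta_i).\tag{1}
$$
Under the least favorable biases, every $\delta$-correct algorithm pays $\Omega(\sum_if_2(\Delta_i))$ [12, Remark 1]. Under a condition on costs and biases, Assumption 1 of [12], IISE pays $\widetilde O(\sum_if_4(\Delta_i))$ [12, Theorem 3].

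The first term of $H_a$ is the cost of measuring a single arm without bias. Some such term is necessary when $a<4$. Indeed, if $K=M=2$ and $a\xi_1<\Delta_2<4\xi_1$, the cheap means may be compatible with either arm being optimal (see also [11]).

**Definition 1** (Attainable Constant). *We say that $a\ge2$ is attainable with $r$ returns on $\xi$ if there is $C$ such that, for all costs, all $K$ and all $\delta\in(0,1/2)$, some algorithm with $r$ returns has the following guarantee. On every model, with probability at least $1-\delta$, it recommends the optimal arm after spending at most $C\,H_a\log^C\frac{K}{\delta\Delta_2}$. We denote by $a_r(\xi)$ the infimum of the attainable constants, and by $A_{M,r}$ the supremum of $a_r(\xi)$ over ladders with $M$ fidelities.*

The function $f_a$ of the ladder $\xi$ is the function $f_2$ of the ladder $(a/2)\xi$. Hence, $a_r(\xi)/2$ measures how much more accurate the simulators must be to compensate for the limit on returns.

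## 3 One-Way Cost Complexity Lower Bound

In this section, we show that one-way algorithms are limited by the quantity
$$
a^*(\xi):=2\max_{1\le k<M}\ \min_{k<\ell\le M}\ \frac{\xi_k+\xi_\ell}{\xi_{\ell-1}}.\tag{2}
$$
The proof is in Appendix B.

**Theorem 1.** *Let $2\le a<a^*(\xi)$. There is $c>0$, depending only on $a$ and $\xi$, with the following property. Take any costs, let $T:=\min_m\lambda_{m+1}/\lambda_m$, and let $K\ge4M\kappa$. For every one-way algorithm, there is a Gaussian model with $K$ arms and $\Delta_2\ge c$ on which, with probability greater than $1/(3M)$, the algorithm fails to recommend the optimal arm or spends more than $c\,T\,H_a$.*

With $\lambda_m=T^m$ and $K=\lceil4M\kappa\rceil$, the loss is polynomial in $K$, so $a$ is not attainable. The following example conveys the reason.

**Remark 1.** *Let $M=3$ and $\beta=a/2$. A large crowd of arms has true mean $0$, and fidelity $1$ confines each of them to $[0,w_1]$. Fidelity $2$ confines one leading arm to an interval that starts just below $w_1$ and ends just below $w_1+w_2$. The agent must now decide whether to run the crowd through fidelity $2$.*

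*If the leader is at the top of its interval and $w_1+w_2>\beta w_1$, then $H_a$ allows only $O(\lambda_1)$ per arm, and doing so is too expensive. If the leader is at the bottom, a better arm may hide in the crowd, which must be examined. When $w_1>\beta w_2$, $H_a$ allows only $O(\lambda_2)$ per arm for this, so it cannot be postponed to fidelity $3$. Some $w_2$ satisfies both inequalities exactly when $\beta<1+1/\beta$, that is, when $\beta$ is below the golden ratio.*

## 4 Deferred Elimination

In this section, we present an algorithm that matches Theorem 1. IISE samples every surviving arm at each new fidelity. DE samples an arm only when the data prove that its gap is small enough to justify the price. The other arms remain active but wait, since better knowledge of the leader may eliminate them for free.

DE takes parameters $2<2\beta<a$ and sets $\varepsilon:=(a-2\beta)/(6a)$. It keeps an active set $S$ and confidence intervals $[L_i,U_i]$ for the true means. Let
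$$
U:=\max_{i\in S}U_i,\qquad L:=\max_{i\in S}L_i,\qquad W_i:=U_i-L_i,\qquad d_i:=U-L_i,
$$
always computed from the current intervals. Note that $d_i$ is an upper confidence bound on $\Delta_i$. At fidelity $m$, an active arm $i$ is:

- *affordable* if $d_i\le a\xi_{m-1}$;
- *unresolved* if $W_i>w_m+2\varepsilon d_i$;
- *urgent* if $W_i\ge(1-\varepsilon)d_i$, that is, if $U-U_i\le\varepsilon d_i$.

---
**Algorithm 1** Deferred Elimination (DE).

**Require:** confidence $\delta$, ladder $\xi$, parameters $a,\beta$

1. $S\leftarrow[K]$ and $m\leftarrow1$; for all $i$, $[L_i,U_i]\leftarrow[0,1]$ and $s_i\leftarrow0$
2. **while** $|S|>1$ **do**
3. &emsp;**if** some active arm is urgent and not affordable **then** $m\leftarrow1$ &emsp;(*reset*)
4. &emsp;**else if** some active arm is affordable and unresolved **then** &emsp;(*probe*)
5. &emsp;&emsp;Let $i$ be such an arm with the largest $d_i$, and set $s_i\leftarrow s_i+1$
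6. &emsp;&emsp;Let $\hat\mu$ be the mean of $\lceil8(\varepsilon d_i)^{-2}\log(4Ks_i^2/\delta)\rceil$ new pulls of $i$ at fidelity $m$
7. &emsp;&emsp;Intersect $[L_i,U_i]$ with $[\hat\mu-\xi_m-\varepsilon d_i/2,\ \hat\mu+\xi_m+\varepsilon d_i/2]$
8. &emsp;&emsp;$S\leftarrow\{j\in S:U_j\ge L\}$
9. &emsp;**else** $m\leftarrow m+1$ &emsp;(*exit*)
10. Recommend the arm in $S$
---

The number of resets is governed by a combinatorial property of the ladder. For $\beta>1$ and $1\le k<M$, let
$$
e(k):=\min\{\ell:\beta w_\ell<w_k\},\qquad g_k:=\min_{k<\ell\le e(k)}\big(w_k+w_\ell-\beta w_{\ell-1}\big).
$$

**Definition 2** (Chain). *A $\beta$-chain of length $R$ is a sequence $(k_j,x_j)_{j=1}^R$ with $k_j\in[M-1]$, $0<x_j\le g_{k_j}$, and $x_j\le x_{j-1}-(\beta-1)w_{k_j}$ for $j\ge2$. We denote the maximum length by $R_\beta(\xi)$.*

Intuitively, the $j$-th reset is caused by an arm that has waited since fidelity $k_j$, and $x_j$ is the amount by which $U$ still overestimates $\mu_1$ at that time.

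As a safeguard, DE halts with an arbitrary answer if an interval becomes empty, if $m$ would exceed $M$, or if the resets would exceed $R_\beta(\xi)$. It has the following guarantee (proof in Appendix C).

**Theorem 2.** *DE makes at most $R_\beta(\xi)$ returns. Let $\Gamma:=\log\big(\frac{16K}{\varepsilon^2\delta}\log_2^2\frac2{\varepsilon\Delta_2}\big)$. With probability at least $1-\delta$, DE recommends the optimal arm and spends at most*
$$
\frac{24\,\Gamma}{\varepsilon^3}f_a(\Delta_i)\ \text{ on each arm } i\ne1,\qquad\frac{24\,\Gamma}{\varepsilon^5}\frac{\lambda_M}{\Delta_2^2}\ \text{ on arm }1.
$$
*If $R_\beta(\xi)=0$, then on the same event DE never goes beyond the first fidelity $m$ with $\Delta_2>2a\xi_m$, and $\lambda_m$ can replace $\lambda_M$.*

### 4.1 The Optimal One-Way Constant

Nonempty chains exist exactly when $2\beta<a^*(\xi)$, so Theorems 1 and 2 meet. Let $\rho_n$ be the positive root of $x^n=x^{n-1}+\dots+x+1$. Thus $\rho_1=1$, $\rho_2$ is the golden ratio, $\rho_3$ is the tribonacci constant, and $\rho_n$ increases to $2$. Our main result follows (proof in Appendix D).

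**Theorem 3.** *For every ladder, $a_0(\xi)=a^*(\xi)$. Moreover, $A_{M,0}=2\rho_{M-1}$.*

Table 1: Optimal worst-case constant of one-way algorithms.

| $M$ | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $A_{M,0}$ | 2 | 3.236 | 3.679 | 3.855 | 3.932 | 4 |

The two constants of [12] are the two ends of Table 1. For a particular ladder, the constant may be much smaller than the worst case. For instance, if $\xi_{m+1}\le\eta\xi_m$ for all $m$, as in the discounted planning example of [12], then taking $\ell=k+1$ in Equation (2) gives $a_0(\xi)\le2(1+\eta)$.

### 4.2 The Price of a Smaller Constant

An agent may also fix $a<4$ and accept a multiplicative loss. The worst-case loss is a power of $\kappa$ whose exponent jumps at the values in Table 1 (proof in Appendix D).

**Theorem 4.** *Let $n\ge2$ and $2\rho_{n-1}<a<2\rho_n$. For all $M$, ladders and costs, there is a one-way algorithm that, with probability at least $1-\delta$, recommends the optimal arm at cost $\widetilde O(\kappa^{1/n}H_a)$. Conversely, there is a ladder with $n+1$ fidelities on which, for every $\kappa>1$ and suitable costs, the lower bound of Theorem 1 is $c\,\kappa^{1/n}H_a$.*

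## 5 Going Back

We now allow the agent to reopen earlier stages. Each return helps, but no fixed number of returns improves on $4$ for all $M$ (proof in Appendix D).

**Theorem 5.** *Let $r\ge0$. For $M=3$ and $\eta:=\xi_2/\xi_1$, it holds that*
$$
a_r(\xi)=2\min\Big\{\frac1\eta,\ 1+\frac\eta{r+1}\Big\},\qquad A_{3,r}=1+\sqrt{1+\frac4{r+1}}.
$$
*For every $M\ge3$, it holds that*
$$
4-2\cdot2^{-\frac{M}{12(r+1)}}\ \le\ A_{M,r}\ \le\ 4-2\cdot2^{-\frac{2M}{r+1}}.
$$

In particular, for every fixed $a\in(2,4)$, $\Theta(M)$ sweeps are necessary and sufficient in the worst case. This number does not depend on the arms, the costs or the confidence.

**Guarantees for Individual Arms.** DE controls the cost of each arm separately. Say that $a$ is *attainable arm by arm* if, in Definition 1, the cost of each arm is bounded by its own term of $H_a$ times $C\log^C\frac K{\delta\Delta_2}$, with the first term assigned to the optimal arm. For this guarantee, the count in Theorem 2 is exact on every ladder (proof in Appendix B).

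**Proposition 1.** *Let $\beta>1$. To attain $a$ arm by arm, $R_\beta(\xi)$ returns are sufficient if $a>2\beta$, and necessary if $a<2\beta$.*

## 6 Related Works

**Multiple Fidelities.** The finite-armed model comes from [10], which studies regret. The closest work is [12], from which we take the problem, the form of $f_a$, and the idea of widening the intervals of Successive Elimination [7] by the bias. Wang et al. [15] give finite-confidence bounds that use prior bounds on the two largest means. Poiani et al. [11] determine the instance-dependent cost as $\delta\to0$, with an algorithm that interleaves all fidelities throughout the run. Their bound is finer than ours in that limit, whereas ours holds for every $\delta$ with a bounded number of returns. Recent work treats more general selection problems [14] and minimax trees [4]. In reinforcement learning, Cutler et al. [5] advocate moving between simulators in both directions. We know of no earlier lower bound on the cost of restricting the order of the fidelities.

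**Limited Adaptivity.** BAI has been studied with few batches [1] and with few passes over a stream of arms [3]. Our agent has unlimited adaptivity and memory, and the obstacle it faces comes from bias. We borrow the outline of our lower bound from the streaming arguments of [2, 3]: each group of arms hides one special arm, and an easier alternative instance caps the spending in each pass.

**Interval Queries.** Finding a maximum by querying uncertainty intervals goes back to Kahan [9], with variants in which queries only refine the intervals [8] or are issued in rounds [6]. Comparing with a benchmark that has weaker resources, as $H_a$ does, is the resource augmentation of online algorithms [13].

## 7 Conclusions and Discussion

We have determined what an agent loses by using its simulators in increasing order. The optimal constant is given by Equation (2), and its worst case is $2\rho_{M-1}$. The constant $4$ of IISE is therefore the best that holds for all ladders, and lowering it requires a number of sweeps linear in $M$.

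Some questions remain. We do not decide whether the threshold $a_r(\xi)$ itself is attainable, and we have not optimized the powers of $\varepsilon$. For $M\ge4$ and $r\ge1$, our answer is exact for arm-by-arm guarantees, while for the total cost we determine only the worst case, up to a constant in the exponent. Finally, the hard instances have at least $\kappa$ arms, and the price of never going back may be smaller with few arms.

## A Properties of Chains

Let $P_0:=1$ and $P_{t+1}(\beta):=\beta P_t(\beta)-1$. For $\beta>1$,
$$
P_t(\beta)=\beta^t-\sum_{s=0}^{t-1}\beta^s=\frac{1-(2-\beta)\beta^t}{\beta-1}.\tag{3}
$$
For $t\ge1$, the ratio $P_t(\beta)/\beta^t$ increases with $\beta$, so $P_t(\beta)<0$ if and only if $\beta<\rho_t$.

**Lemma 1.** *Let $\beta>1$ and $k<M$.*

*(a) $g_k<(2-\beta)w_k$.*

*(b) $g_k>0$ if and only if $w_k+w_\ell>\beta w_{\ell-1}$ for all $\ell>k$. Hence $R_\beta(\xi)\ge1$ if and only if $2\beta<a^*(\xi)$.*

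*(c) If $g_k>0$, then $e(k)<M$, and $w_{k+t}>P_t(\beta)w_k$ for $1\le t\le M-k$.*

*(d) If $\beta<2$, then $R_\beta(\xi)<2M/\log_2\frac1{2-\beta}$.*

*Proof.* (a) Take $\ell=k+1$ in the definition of $g_k$.

(b) For $\ell>e(k)$, the inequality holds automatically, since $w_k>\beta w_{\ell-1}$.

(c) By (b) with $\ell=M$, we have $\beta w_{M-1}<w_k$, so $e(k)<M$. The second claim follows from (b) by induction on $t$.

(d) Let $\gamma:=2-\beta$, and take a chain of length $R\ge1$. If an index $k$ occurs $n\ge1$ times, then $(n-1)(\beta-1)w_k<g_k<\gamma w_k$, so $n<1/(\beta-1)$. Thus $R<M/(\beta-1)$. For $\beta\le3/2$, convexity gives $\log_2(1/\gamma)\le2(\beta-1)$, and the claim follows.

Now let $\beta>3/2$, and put $k_{R+1}:=M$. For $j\le R$, we have
$$
(\beta-1)w_{k_{j+1}}<x_j<\gamma w_{k_j}.
$$
Since $\gamma<\beta-1$, the difference $t:=k_{j+1}-k_j$ is at least $1$. By (c) and Equation (3), $1-\gamma\beta^t<\gamma$, so $1/\gamma<1+\beta^t\le4^t$. Summing $t>\frac12\log_2(1/\gamma)$ over $j$ gives $M>\frac R2\log_2(1/\gamma)$. ∎

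## B Proofs of the Lower Bounds

### B.1 The Instances

Fix a $\beta$-chain of length $R\ge1$, set $\delta_0:=1/(3RM)$, and take integers $n_1,\dots,n_R\ge1/\delta_0$. Split the arms into groups $G_0,\dots,G_R$ with $|G_0|=1$ and $|G_j|=n_j$. Choose a *special* arm $z_j$ in each group, and call the others *ordinary*. Rewards are Gaussian with variance $1$. The true means below lie in $(-w_1,w_1)$, so adding $w_1$ to all means puts them in $[0,1]$.

Let $k_0:=0$. For $j\ge1$, let $v_j:=x_j-w_{k_j}$, which is negative by Lemma 1(a). In the *reference model*:

- an ordinary arm of $G_j$ has mean $v_j+\xi_m$ at fidelity $m$;
- $z_j$ has mean $v_j+\xi_m$ for $m\le k_j$, and mean $\xi_m$ for $m>k_j$.

For $m\le k_j$, the mean of $z_j$ is compatible with every true mean in $[v_j,v_j+w_m]\supseteq[0,x_j]$. For $m>k_j$, it is compatible with every true mean in $[0,w_m]$. All special arms tie at true mean $0$, and we require no guarantee on this model.

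For $j\in[R]$ and $k_j<\ell\le e(k_j)+1$, let
$$
\theta_{j,\ell}:=v_j+\max\{w_{k_j},\beta w_{\ell-1}\}\ \ge x_j.
$$
Note that $\ell\le M$ by Lemma 1(c). The *variant* $(j,\ell)$ changes one arm of the reference model.

- If $\ell\le e(k_j)$, the means of $z_{j-1}$ at the fidelities above $\max\{\ell,k_{j-1}\}$ become $\theta_{j,\ell}$. Here $\theta_{j,\ell}=x_j-w_{k_j}+\beta w_{\ell-1}$. This is at most $w_\ell$ because $x_j\le g_{k_j}$. For $j\ge2$, it is also at most $x_j+(\beta-1)w_{k_j}\le x_{j-1}$.
- If $\ell=e(k_j)+1$, the means of $z_j$ at the fidelities above $k_j$ become $\theta_{j,\ell}=x_j$.

In both cases, the unchanged means are compatible with the new true mean. Each variant is therefore a valid model. The changed arm is its unique optimal arm, and all gaps are at least $x_R$.

**Lemma 2.** *For every algorithm with $R-1$ returns, there are special arms and a variant $(j,\ell)$ on which, with probability greater than $\delta_0$, the algorithm fails to recommend the optimal arm or spends more than $\delta_0n_j\lambda_\ell$ on $G_j$.*

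*Proof.* Suppose otherwise. Draw the special arms independently and uniformly in their groups. Run the algorithm on the reference model and on all variants, with the same internal randomness and the same additive noise at each round. Two such runs make the same choices up to and including the first pull on which their means differ.

For $j\ge1$, call a pull of $G_j$ at a fidelity above $k_j$ a *$j$-test*. Call it a *$j$-hit* if the arm is $z_j$. Consider the following bad events.

1. On some variant $(j,\ell)$, the run fails or spends more than $\delta_0n_j\lambda_\ell$ on $G_j$. There are at most $RM$ variants, so this has probability at most $RM\delta_0$.
2. For some $j$, one of the first $\lfloor M\delta_0n_j\rfloor$ $j$-tests of the reference run is a hit. Compare with the run in which $z_j$ is made ordinary. That run is independent of $z_j$ and makes the same choices through the first $j$-hit. So the probability is at most $M\delta_0$ for each $j$.
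3. The reference run has no $R$-hit and recommends $z_R$. By the same comparison, this has probability at most $1/n_R\le\delta_0$.

The total is at most $(2RM+1)\delta_0<1$, so we can fix an outcome with no bad event. We show by induction on $j\ge1$ that the first $j$ sweeps of the reference run contain no $j$-hit.

For $k_j<\ell\le e(k_j)$, let $\Pi_\ell$ consist of the first $j-1$ sweeps and the pulls of sweep $j$ at fidelities at most $\ell$. This is a prefix of the run, and it is the whole run if there are fewer than $j$ sweeps. It contains no pull of $z_{j-1}$ above fidelity $\max\{\ell,k_{j-1}\}$. This is immediate for $j=1$ and follows from the induction hypothesis otherwise. So $\Pi_\ell$ is also a prefix of the run on variant $(j,\ell)$. By event 1, the first $j$ sweeps contain at most $\delta_0n_j$ pulls of $G_j$ at fidelity $\ell$.

Next, up to and including the first $j$-hit, the reference run agrees with the run on variant $(j,e(k_j)+1)$. In that part, it pulls $G_j$ at most $\delta_0n_j$ times at fidelities above $e(k_j)$. Consequently, if the first $j$-hit occurred in the first $j$ sweeps, it would be among the first $\lfloor M\delta_0n_j\rfloor$ $j$-tests. This is event 2, and the induction is complete.

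The reference run has at most $R$ sweeps, so it has no $R$-hit. It thus coincides with the run on variant $(R,e(k_R)+1)$, which recommends $z_R$. This is event 3, a contradiction. ∎

### B.2 The Complexity of the Variants

Let $2\le a<2\beta$. In this subsection, $O(\cdot)$ hides constants that depend only on $a,\beta,\xi$ and the chain. For a gap $\Delta\ge x_R$,
$$
\Delta\ge\beta w_m\quad\Longrightarrow\quad f_a(\Delta)\le\frac{\lambda_m}{(1-a/(2\beta))^2\Delta^2}=O(\lambda_m).\tag{4}
$$
In variant $(j,\ell)$, the ordinary arms of $G_j$ have gap at least $\beta w_{\ell-1}$, so they contribute $O(n_j\lambda_{\ell-1})$ to $H_a$. The special arms and the first term of $H_a$ contribute $O(\lambda_M)$.

*Proof of Theorem 1.* Choose $a<2\beta<a^*(\xi)$. By Lemma 1(b), there is a chain of length $1$. Take $n_1:=K-1\ge3M\kappa$. On variant $(1,\ell)$,
$$
H_a=O(\lambda_M+n_1\lambda_{\ell-1})=O(n_1\lambda_{\ell-1})=O(n_1\lambda_\ell/T),
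$$
and Lemma 2 applies. ∎

*Proof of Proposition 1.* Sufficiency is Theorem 2. For necessity, take a chain of length $R=R_\beta(\xi)\ge1$ and a large integer $T$. Let $\lambda_m:=T^m$ and $n_j:=T^M$. On variant $(j,\ell)$, an arm-by-arm guarantee at confidence $\delta_0$ limits the cost of $G_j$ to $O(n_j\lambda_\ell/T)$ times a polylogarithm of $T$. For large $T$, Lemma 2 rules this out with $R-1$ returns. ∎

To bound the total cost, we must also control the other groups. Call a chain *tiered* if its indices split into consecutive blocks $h=1,\dots,B$, and there are $\bar k_1<\dots<\bar k_B<\bar k_{B+1}:=M$, such that every $j$ in block $h$ satisfies
$$
k_j=\bar k_h,\qquad\beta w_{\bar k_{h+1}}\le\min\{x_j,\ w_{k_j}-x_j\}.
$$
A chain with constant $k_j$ is tiered with $B=1$.

**Lemma 3.** *If $\xi$ has a tiered $\beta$-chain of length $R\ge1$, then $a_{R-1}(\xi)\ge2\beta$.*

*Proof.* List the blocks in reverse order, keeping the order within each block, and let $\pi(j)\in[R]$ be the position of $j$ in this list. For a large integer $T$, set
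$$
\lambda_m:=T^{\,m+RM\,|\{h\le B\,:\,\bar k_h<m\}|},\qquad n_j:=\lambda_MT^{M\pi(j)}.
$$
Consider variant $(j,\ell)$ with $j$ in block $h$. Since $\ell>\bar k_h$,
$$
\lambda_{\bar k_h}\le T^{-RM-1}\lambda_\ell,\qquad\lambda_{\bar k_{h+1}}\le T^{M-1}\lambda_\ell.
$$
We use Equation (4) to bound the contribution of the ordinary arms of $G_i$, for $i\ne j$. Their gap is at least $x_j+w_{k_i}-x_i$.

- If $\pi(i)<\pi(j)$, then $n_i\le T^{-M}n_j$, and the gap is at least $x_j\ge\beta w_{\bar k_{h+1}}$. The contribution is $O(n_i\lambda_{\bar k_{h+1}})=O(n_j\lambda_\ell/T)$.
- If $\pi(i)>\pi(j)$, then $n_i\le T^{RM}n_j$. Either $i>j$ lies in block $h$, and then $x_j-x_i\ge(\beta-1)w_{\bar k_h}$; or $i$ lies in an earlier block, and then $w_{k_i}-x_i\ge\beta w_{\bar k_h}$. In both cases, the gap is at least $\beta w_{\bar k_h}$. The contribution is $O(n_i\lambda_{\bar k_h})=O(n_j\lambda_\ell/T)$.

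Thus $H_a=O(n_j\lambda_\ell/T)$, while $K$ is polynomial in $T$ and $\Delta_2\ge x_R$. Letting $T\to\infty$ in Lemma 2 shows that no $a<2\beta$ is attainable with $R-1$ returns. ∎

## C Proof of Theorem 2

The bound on returns always holds, by the safeguard. We define an event on which the safeguard is never invoked and the other claims hold.

**Step 1: the good event.** Given the past, the $s$-th probe of arm $i$ has $|\hat\mu-\mu_{i,m}|>\varepsilon d_i/2$ with probability at most $\delta/(2Ks^2)$. By a union bound, with probability at least $1-\delta$ this never happens. We work on this event.

Every interval contains its true mean, arm $1$ stays active, and $L\le\mu_1\le U$. The quantities $U$ and $d_i$ never increase. Every active arm has $U_i\ge L$, and hence
$$
\Delta_i\le d_i\le W_i+U-L.
$$
Put $\zeta:=1-2\varepsilon$ and $q:=a/(2\beta)=(1-6\varepsilon)^{-1}\ge\zeta^{-3}$. Affordability then reads $d_i\le q\beta w_{m-1}$.

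**Step 2: exits.** At an exit from fidelity $m$, all urgent arms are affordable, and no affordable arm is unresolved. An active arm with $U_i=U$ has $W_i=d_i$ and is urgent, so $d_i\le w_m+2\varepsilon d_i$. Since $U-L\le d_i$, this gives the first inequality below. The second follows from $W_i\le w_m+2\varepsilon(W_i+U-L)$:
$$
U-L\le w_m/\zeta,\qquad W_i\le w_m/\zeta^2\ \text{ for every affordable } i.\tag{5}
$$
At an exit from $M$, we would have $U=L$. All active arms would then be urgent, hence affordable, and would have $d_i=0$. This is impossible while a suboptimal arm is active.

**Step 3: resets.** Let $X:=(U-\mu_1)/q$, which is nonnegative and never increases. Consider a reset at fidelity $m$ caused by arm $i$, and let $x$ be the value of $X$ at that time. Since the previous reset, or the start, DE has exited from $1,\dots,m-1$. Let $X_\ell$ be the value of $X$ at the exit from $\ell$. By Equation (5), $X_\ell\le w_\ell$.

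Let $k<m$ be the last of these fidelities at whose exit $i$ was affordable. It exists because all arms are affordable at fidelity $1$. As $d_i$ never increases, $i$ was never affordable during the visits to $k+1,\dots,m$. So its interval has not changed since the exit from $k$. At the reset, $i$ is urgent and not affordable, whence
$$
q\beta w_{m-1}<d_i\le\frac{W_i}{1-\varepsilon}\le\frac{w_k}{\zeta^3}\le qw_k.
$$
In particular, $e(k)\le m-1$. For $k<\ell\le e(k)$, the arm was not affordable at the exit from $\ell$, when $d_i$ exceeded its value at the reset by $q(X_\ell-x)$. Therefore,
$$
x<w_k+X_\ell-\beta w_{\ell-1}.
$$
With $X_\ell\le w_\ell$, this gives $x<g_k$. If there was a previous reset, with value $x'$, then $\ell=k+1$ and $X_{k+1}\le x'$ give $x<x'-(\beta-1)w_k$.

Thus the pairs $(k,x)$ of the first $R$ resets form a chain, after adding the same small positive number to every $x$. It follows that DE attempts at most $R_\beta(\xi)$ resets.

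**Step 4: arm $1$ is probed only when $d_1\ge\varepsilon\Delta_2$.** Suppose that it is probed at fidelity $m$ with $d_1<\varepsilon\Delta_2$, and let $j\ne1$ be active. Then $U-U_j\le U-L\le d_1<\varepsilon d_j$. So $j$ is urgent, and it is affordable because no reset occurred. Since $d_j>d_1$ and $j$ was not chosen, $j$ is not unresolved. Hence $(1-\varepsilon)d_j\le w_m+2\varepsilon d_j$. As $\varepsilon<1/6$, we get $w_m\ge\varepsilon d_j>d_1\ge W_1$. So arm $1$ is not unresolved, a contradiction.

**Step 5: cost.** A probe takes $W_i$ from above $w_m+2\varepsilon d_i$ to at most $w_m+\varepsilon d_i$, where $d_i$ is measured before the probe. Since $W_i\le d_i$, at most $2/\varepsilon$ probes of arm $i$ have $d_i$ in any range $[y,2y)$.

All probes of arm $i$ have $D_i\le d_i\le1$, where $D_1:=\varepsilon\Delta_2$ and $D_i:=\Delta_i$ otherwise. Hence $s_i\le\frac2\varepsilon\log_2\frac2{D_i}$, and the number of pulls of $i$ is at most
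$$
\sum_{h\ge0}\frac2\varepsilon\cdot\frac{9\,\Gamma}{(\varepsilon2^hD_i)^2}=\frac{24\,\Gamma}{\varepsilon^3D_i^2}.
$$
If $i\ne1$ is probed at fidelity $m$, then $\Delta_i\le a\xi_{m-1}$. So the minimum that defines $f_a(\Delta_i)$ involves only fidelities at least $m$, and $\lambda_m/\Delta_i^2\le f_a(\Delta_i)$. The cost bounds follow. There are finitely many probes, resets and exits, so DE stops with $S=\{1\}$.

**Step 6: the case $R_\beta(\xi)=0$.** Consider an exit from $m$ and an active arm $i\ne1$. Let $k\le m$ be the last fidelity at whose exit $i$ was affordable. By Equation (5), $d_i\le q(w_k+w_\ell)$ at the exit from each $\ell\in[k,m]$. For $k<\ell\le m$, this implies $w_k+w_\ell>\beta w_{\ell-1}$. As $g_k\le0$, we must have $e(k)>m$, that is, $w_k\le\beta w_m$. So an exit from $m$ requires $\Delta_2\le q(\beta+1)w_m\le2a\xi_m$. ∎

## D Computing the Thresholds

*Proof of Theorem 3.* Theorem 1, with $\lambda_m=T^m$, $K=\lceil4M\kappa\rceil$ and $T\to\infty$, gives $a_0(\xi)\ge a^*(\xi)$. The term $k=M-1$ shows that $a^*(\xi)\ge2$. For $a>a^*(\xi)$, choose $a^*(\xi)<2\beta<a$. Then $R_\beta(\xi)=0$ by Lemma 1(b), and $a$ is attainable by Theorem 2.

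If $2<2\beta<a^*(\xi)$, then some $g_k$ is positive. Lemma 1(c) with $t=M-k$ gives $P_{M-k}(\beta)<0$, so $\beta<\rho_{M-k}\le\rho_{M-1}$. Thus $a^*(\xi)\le2\rho_{M-1}$.

For equality, let $\rho:=\rho_{M-1}$ and consider
$$
\xi_m:=\tfrac14P_{m-1}(\rho).\tag{6}
$$
This is a ladder, since $P_t(\rho)-P_{t+1}(\rho)=(2-\rho)\rho^t>0$ and $P_{M-1}(\rho)=0$. It satisfies $\xi_1+\xi_\ell=\rho\,\xi_{\ell-1}$ for all $\ell>1$, so the term $k=1$ gives $a^*(\xi)\ge2\rho$. ∎

*Proof of Theorem 4.* For each $s\in[n]$, retain the most accurate fidelity whose cost is at most $\lambda_1\kappa^{s/n}$. At most $n$ fidelities are retained, including $M$. Every fidelity $m$ has a retained $m'\ge m$ with $\lambda_{m'}\le\kappa^{1/n}\lambda_m$. So $H_a$ increases by a factor of at most $\kappa^{1/n}$.

Fix $\beta\in(\rho_{n-1},a/2)$. By Theorem 3 and Lemma 1(b), the retained ladder has $R_\beta=0$, and we apply Theorem 2 to it. That theorem and its proof also cover the case in which only $M$ is retained.

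For the converse, apply Theorem 1 to the ladder (6) with $M=n+1$ and $\lambda_m=\kappa^{(m-1)/n}$. ∎

*Proof of Theorem 5.* Write $p:=r+1$.

*Three fidelities.* Here $g_2<0$, so every chain has $k_j\equiv1$ and is tiered. If $\beta\eta\ge1$, there is no nonempty chain, by Lemma 1(b). Otherwise, $e(1)=2$ and $g_1=(1+\eta-\beta)w_1$. A chain of length $p$ then exists exactly when $g_1>r(\beta-1)w_1$, that is, when $\beta<1+\eta/p$. Theorem 2 and Lemma 3 give the formula for $a_r(\xi)$. Its maximum over $\eta$ is $2\beta$ with $\beta=1/\eta=1+\eta/p$. Solving $\beta(\beta-1)=1/p$ gives $A_{3,r}$.

*Upper bound.* For $\beta:=2-2^{-2M/p}$, Lemma 1(d) gives $R_\beta(\xi)\le r$ on every ladder, and Theorem 2 applies.

*Lower bound.* Suppose that a ladder with $n$ positive biases has a $\beta$-chain of length $Q$ with $k_j\equiv1$, and let $Bn\le M-1$. Concatenate $B$ copies of its positive biases, scaled by $1,\alpha,\dots,\alpha^{B-1}$. Append smaller positive biases if needed, and then $0$, to reach $M$ fidelities. For small $\alpha>0$, this is a ladder.

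In the original ladder, $e(1)\le n$ by Lemma 1(c). So the first index $\bar k_h$ of copy $h$ has $g_{\bar k_h}=\alpha^{h-1}g_1$. Concatenate $B$ copies of the chain, scaled in the same way. Since $0<x_j<w_1$, the result is a tiered chain of length $BQ$ when $\alpha$ is small enough. By Lemma 3, $A_{M,r}\ge2\beta$ whenever $BQ\ge p$. We distinguish two cases.

- If $M-1\ge2p$, take $n:=\lfloor(M-1)/p\rfloor\ge2$, $B:=p$ and $Q:=1$. Use the ladder (6) with $n+1$ fidelities, and let $\beta\uparrow\rho_n$. By Equation (3), $2-\rho_n=\rho_n^{-n}\le2^{-n/2}$. As $M\le(n+1)p\le2np$, this is at most $2^{-M/(4p)}$.
- If $M-1<2p$, take $n:=2$ and $B:=\lfloor(M-1)/2\rfloor$, so that $M/4\le B<p$. Take $Q:=\lceil p/B\rceil\le8p/M$. Use three fidelities with $\eta=1/2$, and let $\beta\uparrow1+1/(2Q)$. In the limit, $2-\beta\le e^{-M/(16p)}\le2^{-M/(12p)}$.

In both cases, $A_{M,r}\ge4-2\cdot2^{-M/(12p)}$. ∎
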